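\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Es}{E_{\mathrm{stat}}}
\newcommand{\Ed}{E_{\mathrm{dyn}}}
\newcommand{\Modes}{\textsc{Min-Energy-Modes}}
\newcommand{\DVFS}{\textsc{Min-Energy-DVFS}}
\newcommand{\Mach}{\textsc{Min-Machines}}

\title{The Asymptotic Approximability of Allocating Many Splittable Cloud Services under Reliability and Memory Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cloud provider hosts any number of services on machines that fail independently. A service may be split into pieces of arbitrary CPU size, but every piece occupies the whole memory footprint of the service. The probability that the surviving pieces fall short of the demand must not exceed a risk fixed by contract. We give algorithms that meet the reliability, memory and CPU constraints exactly. Their guarantees are asymptotic, that is, up to the cost of a constant number of machines. Their running times are polynomial in the input length and the number of machines.

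First, energy minimization has an asymptotic approximation scheme on an unlimited pool of identical machines with unrestricted speed scaling, when the failure probability is at most $1/2$ and does not depend on the speed. Second, there is such a scheme for a constant number of machine modes, each with its own capacity, energy and failure probability, when the footprints take a constant number of values. Third, with a fixed capacity and arbitrary footprints, approximability is governed by the reliability itself. For identical machines with a fixed failure probability and risks at most $2^{-k}$, where $k\ge2$ is fixed, the best asymptotic ratio for the number of machines is $1+\Theta(\log k/k)$ unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

\subsection{Reliability, Memory and Energy in Cloud Computing}

A provider protects a service against failures by spreading it over several machines and reserving more CPU than the client needs. Spreading widely keeps the reserve small. However, each machine involved must hold a copy of the software of the service, and memory is limited. The provider must therefore decide how to split every service and how to pack the pieces, and each decision depends on the other.

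Beaumont, Duchon and Renaud-Goud~\cite{BDR} studied one service on identical machines without memory limits. Under Dynamic Voltage and Frequency Scaling (DVFS), they proved that the energy ratio of equal loads tends to $1$ when the risk is fixed and the number of machines grows. They left open the energy lower bound for several services, the effect of memory footprints, and failure probabilities that depend on the frequency. Beaumont, Eyraud-Dubois and Renaud-Goud~\cite{BER} then formulated the problem of minimizing the number of machines for several services with equal footprints. They gave a two-step heuristic, without a bound on its ratio. Even evaluating the reliability of a given allocation is $\#$P-hard~\cite{BEL}. Approximation schemes with an additive error in the probability are known for a single stored object~\cite{DDDMS} and for stochastic knapsack~\cite{De}. Such an error is too large when risks are tiny, and neither problem involves packing. We know of no earlier guarantee for several services under exact reliability and memory constraints.

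Without failures, the neighbouring packing problems are well understood. Packing splittable items under cardinality constraints~\cite{CGMV} has an approximation scheme~\cite{ELS}. There, any splitting of an item is acceptable. Bin packing in which items of the same group must go to different bins has asymptotic schemes~\cite{DKS1,DKS2}. There, the items are given and one-dimensional. Two-dimensional vector packing has no asymptotic scheme unless $\mathrm{P}=\mathrm{NP}$~\cite{Woe,Ray}, but it has one if either dimension may be slightly exceeded~\cite{BEK}. In our problem the pieces are two-dimensional and must go to different machines. Their number and sizes must also be chosen, subject to a non-convex probabilistic constraint.

\subsection{Notations}

There are $n$ services. Service $i$ has a \emph{demand} $d_i>0$, a \emph{footprint} $\mu_i>0$ and a \emph{risk} $r_i\in(0,1)$. A \emph{piece} of service $i$ has a real \emph{size} $a\ge0$. It uses $a$ units of CPU and $\mu_i$ units of memory. A machine hosts at most one piece of each service. Let $a_{ij}$ be the size of the piece of service $i$ on machine $j$, or $0$ if there is none. Let $X_j$ be the indicator that machine $j$ survives. The $X_j$ are independent. The Service Level Agreement (SLA) of service $i$ is
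\begin{equation}\label{eq.sla}
\PP\Big(\sum_j a_{ij}X_j<d_i\Big)\le r_i .
\end{equation}
An allocation is \emph{valid} if it satisfies every SLA and no machine exceeds its CPU capacity or its memory. Condition~\eqref{eq.sla} depends only on the sizes of the pieces and the failure probabilities of their machines. It is \emph{monotone}: it remains true when a piece is enlarged, or when a piece is added on a further machine.

We consider three problems. All input numbers are rational.
\begin{itemize}
\item \Modes. Every machine that is switched on runs in one of $T$ \emph{modes}. Mode $t$ has a capacity $C_t$, a memory $M_t$, an energy $E_t$, all positive, and a failure probability $f_t\in(0,1)$. A mode stands for a hardware model together with a frequency, so failures may depend on the frequency in any way. The goal is a valid allocation of least total energy.
\item \Mach. This is the case $T=1$, $E_1=1$.
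\item \DVFS. All machines have the same memory and the same failure probability $f$. Each may run at any capacity $C\ge0$, and it then consumes $\Es+C^\alpha$, where $\alpha\ge2$ is a constant. This is the energy model of~\cite{BDR}.
\end{itemize}
The input includes an integer $m$. We write $\OPT$ for the least energy of a valid allocation on at most $m$ machines, and we assume that one exists. As in bin packing, an algorithm may open more machines than the optimum does. We call $m$ \emph{non-binding} if no valid allocation on more machines is cheaper. \emph{Polynomial} means polynomial in $m$ and in the input length. An algorithm for \Modes{} has \emph{asymptotic ratio} $\beta$ if it returns a valid allocation of energy at most $\beta\,\OPT+g\max_tE_t$, for some constant $g$.

\subsection{Methodology}

Our algorithms rest on one reduction. We describe a packing by a \emph{skeleton} with a constant number of parameters, and the pieces of each service by a \emph{plan} chosen from a polynomial list. Pieces are only ever rounded up, so no reliability is lost, and the SLA of a plan can be tested exactly. The real CPU sizes in the skeleton are found among the vertices of a hyperplane arrangement of constant dimension.

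Several packing ideas are borrowed. We use linear grouping~\cite{FL} along chains of vectors~\cite{CKP}, after rounding one coordinate when needed~\cite{BEK}. Evicting a few items so that the rest are small compared with the free space comes from~\cite{DKS1,DKS2}. Treating a few large groups individually comes from the same papers and from~\cite{GJK}. The rounding of sorted lists is in the spirit of Birg\'e~\cite{Bir}.

The ratio $1+\Theta(\log k/k)$ has a probabilistic origin. For the upper bound, we show that a service tolerates a slight shrinking of all its pieces if their number grows by a fraction $O(\log k/k)$. For the lower bound, we use the fact that this price is a concave function of the number of shrunken pieces. Concavity forces each service to make an all-or-nothing choice. We combine this with an encoding of three-dimensional matching by vectors in the manner of Woeginger~\cite{Woe}.

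\subsection{Motivating example}

Take machines of capacity $1$, memory $1$ and failure probability $1/2$, and two services of footprint $1/2$ and risk $2^{-26}$. If both demands are $0.5$, then $26$ machines are necessary and sufficient, each hosting a full copy of both services.

Now raise both demands to $0.51$. Under DVFS the same $26$ machines suffice, running $2\%$ faster. With a fixed capacity, a machine holds at most one full copy. On $N$ machines, one of the services therefore lacks a full copy on at least $N/2$ machines. It fails if no machine survives, or if the only survivor is one of these. This has probability at least $(1+N/2)2^{-N}$, which forces $N\ge30$. Thirty machines do suffice: give each service $15$ pieces of size $0.51$ and $15$ of size $0.49$.

Thus a tiny lack of CPU costs about $\log_2k$ machines out of $k=26$. We shall see that, up to a constant factor, this is what a polynomial algorithm must lose with fixed capacities. DVFS removes the loss.

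\subsection{Outline of the Paper}

Section~\ref{sec.core} treats a given platform with a constant number of modes. It yields asymptotic ratio $1+\eps$ for \Modes{} when the footprints take a constant number of values (Corollary~\ref{cor.equal}). This includes the problem of~\cite{BER}.

Section~\ref{sec.dvfs} gives an asymptotic scheme for \DVFS{} with arbitrary footprints, when $f\le1/2$ and $m$ is non-binding (Theorem~\ref{th.dvfs}).

Section~\ref{sec.fixed} returns to fixed capacities, with arbitrary footprints and risks at most $2^{-k}$. For \Mach{} with fixed $f$ and $k$, we prove that ratio $1+O(\log k/k)$ is achievable and that it is optimal up to the hidden constant unless $\mathrm{P}=\mathrm{NP}$ (Theorems~\ref{th.hard} and~\ref{th.upper}). The upper bound extends to a constant number of comparable modes.

\section{\Modes{} on a Given Platform}\label{sec.core}

\begin{theorem}\label{th.core}
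Fix integers $T,F\ge1$ and $\eps>0$. There are a constant $g$ and two algorithms with the following properties. Each takes an instance with $T$ modes and integers $N_1,\dots,N_T$, and runs in time polynomial in the input length and $\sum_tN_t$. It either reports failure or returns an allocation with at most $(1+\eps)N_t+g$ machines in each mode $t$. It does not report failure if some valid allocation has at most $N_t$ machines in each mode $t$. Moreover:
\begin{itemize}
\item[(a)] the first algorithm requires that the footprints take at most $F$ values, and its allocations are valid;
\item[(b)] the second accepts arbitrary footprints, and its allocations are valid for the capacities $(1+\eps)C_t$.
\end{itemize}
\end{theorem}

We prove both cases together. It suffices to use $(1+O(\eps))N_t+g$ machines, with an absolute constant in the $O(\cdot)$. We may assume that $1/\eps$ is an integer at least $4$, and we discard the modes with $N_t=0$.

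Most of the argument concerns one mode at a time. We then write $N$ for $N_t$ and measure memory in units of $M_t$. We measure CPU in units of $\widehat C_t$, where $\widehat C_t=C_t$ in case (a) and $\widehat C_t=(1+\eps)C_t$ in case (b). A piece becomes a vector (size, footprint), and a machine holds at most $(1,1)$. The \emph{volume} of a piece is the sum of its two coordinates. Set
\[
\delta=\eps^3,\qquad L=1/\delta,\qquad K=2L/\eps,\qquad F'=\max(F,\,2K/\eps+1).
\]
Starting from $\eta_0=1$, define
\[
J_p=F'(K/\eta_p+1),\qquad Q_p=\big(J_p(K/\eps+1)+1\big)^K,\qquad \eta_{p+1}=\eps/Q_p .
\]
The $\eta_p$ decrease. The constant $G=Q_{K/\eps}$ bounds $K$, $K/\eta_p$, $J_p$ and $Q_p$ for all $p<K/\eps$. Finally, let
\[
\rho=\delta/n,\qquad R=36\eps N+4G .
\]

\subsection{Skeletons and plans}

We begin with two elementary lemmas.

\begin{lemma}\label{lem.ff}
Pieces in $[0,1]^2$ of total volume $V$, with at most $w$ pieces per service, can be packed on at most $2V+w$ machines in polynomial time.
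\end{lemma}

\begin{proof}
Give a private machine to each piece of volume above $1/2$, and pack the others by First Fit on further machines. When First Fit opens its last machine, each of its earlier machines either hosts the current service or has volume above $1/2$. At most $w-1$ machines are of the first kind, and at most $2V$ machines overall have volume above $1/2$.
\end{proof}

Let $\Gamma=\{\lfloor(1+\eps)^p\rfloor:p=0,1,\dots\}$. A non-increasing list of integers in $[1,Z]$ is \emph{$Z$-round} if its entries lie in $\Gamma\cup\{Z\}$ and, for every $z$, the number of entries that are at least $z$ lies in $\Gamma\cup\{0\}$.

\begin{lemma}\label{lem.round}
Any list of integers in $[1,Z]$ can be made $Z$-round by enlarging and adding entries, so that its length grows by a factor at most $1+\eps$ and its sum by a factor at most $(1+\eps)^2$. There are $(2YZ)^{O(1/\eps)}$ $Z$-round lists of length at most $Y$.
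\end{lemma}

\begin{proof}
For every integer $x\ge1$, the set $\Gamma$ meets $[x,(1+\eps)x]$. Round each entry up to $\Gamma\cup\{Z\}$. Then, for each $z$, round the number of entries that are at least $z$ up to $\Gamma\cup\{0\}$. This creates no new value of an entry. The sum of the list is the sum of these numbers over $z\ge1$, which gives the bounds. A round list is determined by a monotone map between ordered sets of sizes $A=O(\eps^{-1}\log 2Z)$ and $B=O(\eps^{-1}\log 2Y)$. There are at most $2^{A+B}$ such maps.
\end{proof}

A \emph{skeleton} for a mode consists of a set of at most $G$ \emph{named} services and a list of $Q\le G$ \emph{classes}. The \emph{label} of service $i$ is $i$ if it is named, and $*$ otherwise. Class $c$ has a number $N_c\ge1$, with $\sum_cN_c=N$, and at most $K$ \emph{slots}. Slot $s$ has a label, a CPU size $x_s\ge0$, and a memory size $y_s$ equal to one of the footprints. A named service labels at most one slot of each class. We require the free space of each class to be non-negative:
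\[
u_c=1-\sum_{s\in c}x_s\ge0,\qquad v_c=1-\sum_{s\in c}y_s\ge0 .
\]

Given a skeleton for each mode, a \emph{plan} for service $i$ specifies three kinds of pieces in each mode.
\begin{description}
\item[Heads.] For each slot $s$, a number $h_{is}\le N$ of pieces of size $x_s$. It is zero unless $\mu_i\le y_s$ and $s$ carries the label of $i$. If $i$ is not named, then $\sum_sh_{is}\le\eps N/Q$.
\item[Tails.] For each class $c$, an $n$-round list of length at most $(1+\eps)N_c$. The list is empty if $\mu_i>\delta v_c$, or if $i$ is named and labels a slot of $c$. An entry $z$ stands for a piece of size $z\rho u_c$. Its \emph{charge} is the vector $\rho\cdot(z,\lceil\mu_i/(\rho v_c)\rceil)$, which lies in $[0,\delta]^2$.
\item[Overflow.] An $(n/\delta)$-round list of length at most $R$, empty if $\mu_i>1$. An entry $z$ stands for a piece of size $z\rho\le1$. Its charge is the number $\rho(z+\lceil\mu_i/\rho\rceil)$.
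\end{description}
A plan is \emph{reliable} if its pieces satisfy the SLA when placed on distinct machines of their modes. A family of plans, one per service, is \emph{within budget} if in every mode:
\begin{itemize}
\item[(B1)] $\sum_ih_{is}\le N_c$ for each slot $s$ of each class $c$;
\item[(B2)] the total tail charge of each class $c$ is at most $(1+\eps)^3N_c$ in each coordinate;
\item[(B3)] the total overflow charge is at most $R$.
\end{itemize}

\subsection{Lower bound -- from allocations to plans}

\begin{lemma}\label{lem.structure}
If a valid allocation has at most $N_t$ machines in each mode $t$, then there are skeletons and reliable plans within budget.
\end{lemma}

\begin{proof}
We transform each mode separately, adding empty machines so that it has exactly $N$. Pieces are only moved within their mode, enlarged or added. The resulting plans are therefore reliable by monotonicity. To \emph{evict} a piece means to put it in the overflow.

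\emph{Step 1: heads and tails.} On each machine, rank the pieces twice, by non-increasing size and by non-increasing footprint. Draw $b$ uniformly from $\{1,\dots,1/\eps\}$, independently for each machine. Evict every piece whose rank lies in $((b-1)L,\,bL]$ in either order. A remaining piece is a head if its rank is at most $(b-1)L$ in either order, and a tail otherwise. A machine has at most $K$ heads. In each coordinate, a tail is no larger than each of $L$ pieces evicted from its machine. Hence:
\begin{itemize}
\item[$(\ast)$] on each machine and in each coordinate, the tails together fit in the space not used by heads, and each tail takes at most a fraction $\delta$ of that space.
\end{itemize}

A piece is evicted with probability at most $2\eps$, so the expected evicted volume is at most $4\eps N$. Let $Y_i$ be the number of evicted pieces of service $i$. It is a sum of independent indicators, so $\EE Y_i\le2\eps N$ and $\sum_i\operatorname{Var}Y_i\le\sum_i\EE Y_i\le2LN$. By Markov's inequality, there is an outcome in which the evicted volume is at most $12\eps N$ and $\sum_i(Y_i-\EE Y_i)^2\le6LN$. Fix it. Then, for every $i$,
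\[
Y_i\le2\eps N+\sqrt{6LN}\le3\eps N+K .
\]

\emph{Step 2: chains.} In case (b), each machine originally has CPU load at most $1/(1+\eps)\le1-\eps/2$. Round the size of every head up to a multiple of $\eps/(2K)$. This uses only the spare $\eps/2$, so $(\ast)$ still holds. In both cases, one coordinate of the heads now takes at most $F'$ values. The heads thus form at most $F'$ \emph{chains}, each totally ordered by coordinatewise comparison.

\emph{Step 3: names.} Let $H_i$ be the number of heads of service $i$, so that $\sum_iH_i\le KN$. For some $p<K/\eps$, the services with $\eta_{p+1}N<H_i\le\eta_pN$ have at most $\eps N$ heads in total. Evict these heads. Name the services with $H_i>\eta_pN$, of which there are at most $K/\eta_p$. Every other service now has at most $\eps N/Q_p$ heads. Split each chain according to the labels of the services. This gives at most $J_p$ chains.

\emph{Step 4: slots.} Sort each chain in non-increasing order and cut it into groups of $\lceil\eps N/J_p\rceil$ heads, the last group possibly smaller. There are at most $J_p(K/\eps+1)$ groups. Replace each head on its machine by a slot that has the label of its chain and the dimensions of the smallest head of its group. Free space can only grow, so $(\ast)$ holds for the space not used by slots.

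Evict the first group of each chain, which makes at most $\eps N+J_p$ pieces. Assign the heads of every other group to distinct slots of the preceding group. They fit there, and we enlarge their CPU sizes to those of the slots. Two pieces of a service may now share a machine. This is harmless, because a plan records only their numbers.

Put two machines in the same class if their slots come from the same multiset of groups. There are $Q\le Q_p$ classes. A named service labels a slot of a machine only if it originally had a head there. So it labels at most one slot of a class, and it has no tail in a class where it labels one. The conditions on heads and (B1) follow.

\emph{Step 5: lists.} Replace a tail of size $a$ in class $c$ by the least integer $z\ge1$ with $z\rho u_c\ge a$. By $(\ast)$ we have $z\le n$ and $\mu_i\le\delta v_c$. A machine has at most $n$ tails, so their total charge is at most $1+n\rho=1+\delta$ in each coordinate. A service has at most $N_c$ tails in class $c$. Applying Lemma~\ref{lem.round} to each list gives the conditions on tails and (B2).

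The evicted pieces have total volume at most $16\eps N+2G$, and each service has at most $5\eps N+2G$ of them. Round their sizes up to positive multiples of $\rho$. There are at most $nN$ pieces, so their total charge exceeds their former volume by at most $2\delta N$. Lemma~\ref{lem.round} at most doubles lengths and charges. This gives the condition on the overflow and (B3).
\end{proof}

\subsection{Upper bound -- from plans to allocations}

\begin{lemma}\label{lem.pack}
Given skeletons and plans within budget, all their pieces can be packed in polynomial time on $(1+O(\eps))N_t+13G$ machines of each mode $t$. No machine exceeds $(1,1)$ or hosts two pieces of one service.
\end{lemma}

\begin{proof}
Fix a mode and let $h=\lfloor\eps N/Q\rfloor$. For each class $c$, let $P_c=\lceil(1+\eps)^4N_c\rceil$ and open $P_c+h$ machines, each with the slots of $c$.

Place the heads one by one. A head for slot $s$ must avoid the machines where $s$ is taken, at most $N_c-1$ by (B1). If its service is not named, it must also avoid at most $h$ machines that already host that service. A named service uses only one slot of the class, so it needs no further condition. Hence a machine is always available.

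Consider a service with tails in class $c$. It has at most $h$ heads in the class, so we can choose $P_c$ machines of the class that do not host it. Arrange them in a cycle, and place its tails on consecutive machines from some offset. Let $Z_j\in\mathbb{R}^2$ be the total tail charge on machine $j$. If $Z_j\le(1,1)$, then the tails of $j$ fit in the free space $(u_c,v_c)$.

Suppose that the offsets are uniform and independent. By (B2), each coordinate of $\EE Z_j$ is at most $1/(1+\eps)\le1-\eps/2$. Let $\Delta_j=\|Z_j-\EE Z_j\|_2$. By independence, $\EE\sum_j\Delta_j^2$ is at most the sum of the squared norms of all tail charges. Hence
\[
\EE\sum_j\Delta_j^2\le2\delta(1+\eps)^3N_c\le4\eps^3N_c .
\]
Fix the offsets one at a time so that the conditional expectation does not increase. This gives $\sum_j\Delta_j^2\le4\eps^3N_c$ deterministically.

A machine with $Z_j\not\le(1,1)$ has $\Delta_j>\eps/2$. There are at most $16\eps N_c$ such machines. The tails of each have volume at most $2+2\Delta_j\le12\Delta_j^2/\eps^2$, which sums to at most $48\eps N_c$. Move all these tails to the overflow.

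After all classes have been treated, the overflow has volume at most $R+48\eps N$, and at most $R+16\eps N$ pieces per service. Pack it by Lemma~\ref{lem.ff}. The total number of machines is at most
\[
(1+\eps)^4N+Q+\eps N+3R+112\eps N\le(1+O(\eps))N+13G. \qedhere
\]
\end{proof}

\subsection{Algorithm}

\begin{proof}[Proof of Theorem~\ref{th.core}]
Let $x$ be the vector of the CPU sizes of all slots in all modes. Its dimension $D$ is at most $TGK$. Apart from $x$, the skeletons are described by a constant number of services and of integers at most $\sum_tN_t$. We enumerate these descriptions.

\emph{Finding $x$.} For any plan and any set of surviving pieces, the surviving CPU equals
\begin{equation}\label{eq.alive}
\sum_t\widehat C_t\Big(\sum_{s}\zeta_sx_s+\sum_{c}\zeta_c\,\rho\,u_c(x)+\zeta_t\,\rho\Big),
\end{equation}
where the inner sums range over the slots and classes of mode $t$. Here $\zeta_s$ counts the surviving heads of slot $s$. The numbers $\zeta_c$ and $\zeta_t$ are the sums of the surviving entries in the tail list of class $c$ and in the overflow list of mode $t$. The vector $\zeta$ has constant dimension and polynomially bounded integer entries. So \eqref{eq.alive} belongs to an explicit polynomial family of affine functions of $x$.

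Let $\mathcal H$ consist of the inequalities stating that a function of this family is at least some $d_i$, together with $x_s\ge0$ and $u_c(x)\ge0$. Let $x^*$ be the vector given by Lemma~\ref{lem.structure}. The inequalities of $\mathcal H$ that hold at $x^*$ define a non-empty bounded polyhedron. At any of its points the same plans remain reliable, since every outcome that met a demand still does. They also remain within budget, since neither the conditions on plans nor the charges involve $x$. We may therefore replace $x^*$ by a vertex of the polyhedron. A vertex is determined by $D$ tight inequalities of $\mathcal H$. We enumerate these polynomially many rational points, keeping those with all $x_s\ge0$ and $u_c\ge0$.

\emph{Finding the plans.} Fix the skeletons, including $x$. By Lemma~\ref{lem.round}, each service has polynomially many plans. For a given plan, the coordinates of $\zeta$ are independent, and their distributions can be computed by convolution in rational arithmetic. Summing over all values of $\zeta$ gives the failure probability exactly. We keep only the reliable plans.

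After dividing charges by $\rho$, the budgets are a constant number of bounds on sums of non-negative integers, and each bound is polynomial. A dynamic program over the services, whose state is the vector of partial sums, finds reliable plans within budget if there are any. We then apply Lemma~\ref{lem.pack}. We report failure only if no skeletons succeed. By Lemma~\ref{lem.structure}, this does not happen when a valid allocation exists.
\end{proof}

Trying all vectors $(N_t)$ of sum at most $m$ and keeping the cheapest output gives our first scheme.

\begin{corollary}\label{cor.equal}
For fixed $T$, $F$ and $\eps>0$, \Modes{} with $T$ modes and at most $F$ distinct footprints has a polynomial algorithm of asymptotic ratio $1+\eps$.
\end{corollary}

The case $T=F=1$ is the problem of~\cite{BER}. That paper writes~\eqref{eq.sla} with a strict inequality. The proof is unchanged, since no step increases a failure probability and the test is exact.

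\section{\DVFS}\label{sec.dvfs}

Under DVFS, the extra capacity in Theorem~\ref{th.core}(b) can be bought with a little energy. The difficulty is that capacities range over an unbounded set. The next lemma lets us bound them.

\begin{lemma}\label{lem.split}
Let $f\le1/2$ and let $v\ge1$ be an integer. Replace a machine by $2v-1$ machines, each hosting the same pieces with sizes divided by $v$. Then every SLA is preserved, and the dynamic energy of the machine is multiplied by $(2v-1)/v^\alpha\le1$.
\end{lemma}

\begin{proof}
The probability that at least $v$ of the new machines fail is a function of $f$ whose derivative is proportional to $(f(1-f))^{v-1}$. It is therefore convex on $[0,1/2]$. It equals $f$ at $0$ and at $1/2$, so it is at most $f$ in between. Thus at least $v$ new machines survive with probability at least $1-f$. For each service, their contribution stochastically dominates that of the old machine. Finally, $2v-1\le v^2\le v^\alpha$.
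\end{proof}

\begin{theorem}\label{th.dvfs}
Fix $\alpha\ge2$ and $\eps>0$, and consider \DVFS{} with $f\le1/2$ and arbitrary footprints and risks. There are a constant $g$ and an algorithm that, given $N$, runs in time polynomial in $N$ and the input length, with the following guarantee. If a valid allocation on $N$ machines has energy $E$, the algorithm returns a valid allocation on at most $(1+\eps)N+g$ machines with energy at most $(1+\eps+g/N)E$.

If $m$ is non-binding, trying all $N\le m$ gives energy at most $(1+\eps)\OPT+13g\,\Es$.
\end{theorem}

\begin{proof}
It suffices to obtain the bounds with $O(\eps)$ in place of $\eps$, where the constant depends on $\alpha$. Assume that $1/\eps\ge4$ is an integer. In the reference allocation, we may assume that each capacity equals the load $\ell_j$ and that no piece exceeds its demand. Let $\Ed=\sum_j\ell_j^\alpha$ and $d=\sum_id_i$. The average load $\bar\ell$ lies in $[d/N,d]$. So one of the numbers $\lambda=2^{-p}d$ with $0\le p\le\lceil\log_2N\rceil$ satisfies $\lambda\le\bar\ell\le2\lambda$. By convexity, $N\lambda^\alpha\le\Ed$.

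Apply Lemma~\ref{lem.split} with $v=\lceil\eps\ell_j/\lambda\rceil$ to every machine of positive load. All loads become at most $\lambda/\eps$, and the dynamic energy does not increase. At most $\sum_j2\eps\ell_j/\lambda\le4\eps N$ machines are added. Next, round every capacity up to a positive multiple of $\eps\lambda$. By Minkowski's inequality, the $\alpha$-norm of the capacities grows by at most $\eps\lambda(2N)^{1/\alpha}\le2\eps\Ed^{1/\alpha}$. The result is a valid allocation with $T=\eps^{-2}$ modes, at most $(1+4\eps)N$ machines, and dynamic energy at most $(1+2\eps)^\alpha\Ed$.

The algorithm runs Theorem~\ref{th.core}(b), whose constant we call $g_0$, for every $\lambda$ and every vector $(N_t)$ of sum at most $(1+4\eps)N$. It sets each machine to $1+\eps$ times the capacity of its mode. Every output is then valid and uses at most $(1+O(\eps))N+Tg_0$ machines. For the right guess, the dynamic energy is at most
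\[
(1+\eps)^{\alpha+1}(1+2\eps)^\alpha\Ed+Tg_0(2\lambda/\eps)^\alpha
\le\Big(1+O(\eps)+\frac{Tg_0(2/\eps)^\alpha}{N}\Big)\Ed .
\]
We keep the cheapest output, comparing energies up to relative error $\eps$. Adding the static energy proves the first claim.

Suppose that $m$ is non-binding. In an optimal allocation, every machine has $\ell_j^\alpha\le12\Es$. Otherwise Lemma~\ref{lem.split} with $v=4$ would save more than $\ell_j^\alpha/2$ at a cost of $6\Es$. Hence $\OPT/N\le13\Es$ for this allocation, and the second claim follows.
\end{proof}

The additive term cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. With $r_i=f$ and negligible demands, the problem is bin packing of the footprints.

\section{Fixed Capacities and Arbitrary Footprints}\label{sec.fixed}

\subsection{Lower bound}

\begin{theorem}\label{th.hard}
For every rational $f\in(0,1)$ there is $c>0$ such that the following holds for every integer $k\ge2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm has asymptotic ratio $1+c\log k/k$ for \Mach{} with failure probability $f$ and all risks at most $2^{-k}$.
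\end{theorem}

We use Petrank's theorem on bounded three-dimensional matching~\cite{Pet}. It gives constants $\gamma>0$ and $B$ for which the following problem is NP-hard. We are given $3q$ elements and $p$ triples of elements, each element lying in at most $B$ triples. Let $\nu$ be the largest number of disjoint triples. We must distinguish $\nu=q$ from $\nu\le(1-\gamma)q$. We have $p\le Bq$, and we may assume that $p\ge q$.

\begin{proof}
\emph{The price of short pieces.} Call a piece \emph{short} if it is smaller than the demand of its service. Define the increasing concave function
\[
\varphi(y)=\log_{1/f}\big(1+y(1-f)/f\big).
\]
Consider a service with $D$ pieces, $y$ of them short. It fails if no piece survives, or if the only survivor is short. This has probability $f^D+y(1-f)f^{D-1}=f^{D-\varphi(y)}$. So a service of risk $f^h$ must have
\begin{equation}\label{eq.short}
D\ge h+\varphi(y).
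\end{equation}

\emph{Parameters.} Fix $\theta\in(0,1/7]$ with $57\theta(2+2B)<\gamma$. For an integer $b$, let
\[
\ell=\lceil\varphi(b)\rceil,\qquad w=b-\ell,\qquad \tau=\ell/b .
\]
As $b$ grows, $\ell=\Theta(\log b)$ and $\varphi(\theta w)=\ell-O(1)$. So there is $b_0$, depending only on $f$, such that for all $b\ge b_0$,
\[
\ell\le b/2\le w,\qquad \tau\ell\le1,\qquad \theta^2\ell\ge24,\qquad \varphi(\theta w)\ge(1-\theta/2)\ell .
\]
Take $b=\max(b_0,\lceil2k/\log_2(1/f)\rceil)$. Then $f^b\le f^w\le2^{-k}$ and $\tau=\Theta(\log k/k)$. Since $\varphi$ is concave and $\varphi(0)=0$,
\begin{equation}\label{eq.chord}
\varphi(y)\ge\tau y-1\qquad(0\le y\le b).
\end{equation}

\emph{The instance.} Number the elements $e=1,\dots,3q$. Let $A=30q^2$, $z_e=e+Ae^2+A^2e^3$ and $H=2\max_ez_e$. Give element $e$ the number $\xi_e=(H+z_e)/(100H)$, which lies in $[0.01,0.015]$. Give each triple the opposite of the sum of the numbers of its elements, which lies in $[-0.045,-0.03]$. Elements and triples are called \emph{items}.

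Four distinct items have numbers summing to zero if and only if they are a triple and its three elements. Indeed, the ranges force exactly one triple. The other three items and the elements of this triple then have the same sum of $z_e$. Reading this sum in base $A$, they have the same sums of $e$, $e^2$ and $e^3$. By Newton's identities, they coincide.

Machines have capacity $1$ and memory $1$. Each item $i$ becomes a service of demand $1/4-\xi_i$, footprint $1/4+\xi_i$ and risk $f^w$. We add $p-q$ \emph{blockers}, which are services of demand $3/4$, footprint $3/4$ and risk $f^b$. There are $n=2q+2p\le(2+2B)q$ services, and we set $m=nb$. Because of memory, a machine hosts either at most four items, or one blocker and at most one item, which must be a triple. Let
\[
N^*=qw+(p-q)b\le nb .
\]

\emph{If $\nu=q$, then $N^*$ machines suffice.} For each triple of a perfect matching, open $w$ machines, each hosting a full copy of the triple and of its three elements. Pair every other triple with a blocker, and open $b$ machines for the pair. Each hosts a full copy of the blocker and a piece of size $1/4$ of the triple. Any two of these pieces meet the demand of the triple, so it fails with probability $f^{b-\varphi(b)}\le f^w$.

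\emph{If $N\le N^*+\theta^2n\ell/16$ machines suffice, then $\nu>(1-\gamma)q$.} Fix such an allocation. A machine is \emph{blocked} if it hosts a piece of a blocker that is not short. An item piece on a blocked machine belongs to a triple and has size at most $1/4$, so it is short.

Let the pieces pay their machines. On a blocked machine, the blocker pays $3+\tau$ and an item pays $1-\tau$. On any other machine, a blocker pays $3$ and an item pays $1$. Every machine collects at most $4$. Let $N_0$ be the number of unblocked machines that collect at most $3$. Write the total payment of service $i$ as $w+\sigma_i$ if it is an item, and as $3b+\ell+\sigma_i$ if it is a blocker. Since $(3q+p)w+(p-q)(3b+\ell)=4N^*$, we have
\[
N_0+\sum_i\sigma_i\le4(N-N^*)\le\theta^2n\ell/4 .
\]

Let $y_i$ be the number of short pieces of service $i$. Suppose that item $i$ has $a_i$ pieces on unblocked machines and $b_i\le y_i$ on blocked machines. By~\eqref{eq.short},
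\begin{equation}\label{eq.item}
\sigma_i=a_i+(1-\tau)b_i-w\ge\varphi(y_i)-\tau b_i .
\end{equation}
Hence $\sigma_i\ge-1$. This follows from~\eqref{eq.chord} if $b_i\le b$, and from $(1-\tau)b=w$ otherwise.

A blocker $i$ with $D$ pieces has $D\ge b$ and $D-b\ge\tau y_i-2$. For $y_i\le b$, this follows from \eqref{eq.short} and~\eqref{eq.chord}. For $y_i>b$, combine $D-b\ge\ell-1$ and $D-b\ge y_i-b$ with weights $1-\tau$ and $\tau$. Therefore
\begin{equation}\label{eq.blocker}
\sigma_i=(3+\tau)(D-b)-\tau y_i\ge\tau y_i-6 .
\end{equation}
All the numbers $\sigma_i+6$ are thus non-negative, and $\theta^2\ell\ge24$ gives
\begin{equation}\label{eq.total}
N_0+\sum_i(\sigma_i+6)\le\theta^2n\ell/2 .
\end{equation}

We sort the items into three kinds.
\begin{enumerate}
\item Items with $\sigma_i>\theta\ell/2$. By~\eqref{eq.total} there are at most $\theta n$ of them. Since $a_i\le w+\sigma_i$, their $a_i$ sum to at most $2\theta nw$.
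\item Items with $\sigma_i\le\theta\ell/2$ and $y_i>\theta w$. Here~\eqref{eq.item} gives $\tau b_i\ge(1-\theta)\ell$, that is, $b_i\ge(1-\theta)b$. Hence $a_i\le\theta w+\sigma_i\le2\theta w$.
\item Items with $\sigma_i\le\theta\ell/2$ and $y_i\le\theta w$, which we call \emph{regular}. They satisfy $(1-\theta)w\le a_i\le(1+\theta)w$.
\end{enumerate}
A machine is \emph{clean} if it hosts four pieces of regular items, none of them short. On a clean machine, memory gives $\sum\xi_i\le0$ and CPU gives $\sum\xi_i\ge0$. So it hosts a triple and its three elements.

Let $Z$ be the number of clean machines, and let $U$ be the number of unblocked machines that are not clean. Each of the latter falls into one of three cases.
\begin{itemize}
\item It collects at most $3$. There are $N_0\le\theta nw$ such machines.
\item It hosts a short piece of a blocker. By \eqref{eq.blocker} and~\eqref{eq.total}, there are at most $\theta^2nb/2\le\theta nw$ such pieces.
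\item It hosts a piece of an item of the first two kinds, or a short piece of a regular item. At most $4\theta nw$ such pieces lie on unblocked machines.
\end{itemize}
Hence $U\le6\theta nw$.

Every element has at least $w$ pieces, none on a blocked machine. So $3qw\le3Z+4U$. For a triple $i$, let $c_i$ be the number of clean machines that host it. The triples with $c_i>(1+\theta)w/2$ are pairwise disjoint, because a regular element has at most $(1+\theta)w$ pieces. They account for at most $(1+\theta)w\nu$ clean machines. Any other triple with $c_i>0$ is regular, and $\theta\le1/7$ gives $c_i\le2(a_i-c_i)$. The numbers $a_i-c_i$ sum to at most $4U$. Thus $Z\le(1+\theta)w\nu+8U$, and
\[
q\le(1+\theta)\nu+\frac{28U}{3w}\le\nu+57\theta n<\nu+\gamma q .
\]

\emph{Conclusion.} It is NP-hard to distinguish instances where $N^*$ machines suffice from those that need more than $(1+\theta^2\tau/16)N^*$. An algorithm of asymptotic ratio $1+\theta^2\tau/32$ would do so whenever $q$ exceeds a constant, and smaller instances can be solved by enumeration. Since $\tau=\Theta(\log k/k)$, the theorem follows.
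\end{proof}

\subsection{Upper bound}

We start from Theorem~\ref{th.core}(b) and shrink all pieces until they fit. The next lemma restores the SLAs, whatever the sizes of the pieces. In this subsection, hidden constants depend only on $\kappa$ and $T$.

\begin{lemma}\label{lem.repair}
Let $\kappa\ge2$ and $k\ge2$ be integers, and let all failure probabilities lie in $[1/\kappa,1-1/\kappa]$. Consider a service with $w$ pieces of total size $V$ that fails with probability $\pi\le2^{-k}$. Divide all its pieces by $1+1/k$. One can add $O(w\log k/k)$ equal pieces on further machines, of total size $O(V/k)$ and each of size at most $V/(2w)$, so that it fails with probability at most $\pi$.
\end{lemma}

\begin{proof}
Let $d$ be the demand, and let $S=\sum_ja_jX_j$ be the surviving CPU before the change. The service fails when all its machines do, so $\pi\ge\kappa^{-w}$ and $w\ge k/\log_2\kappa$. Let $h$ be the largest integer with $\kappa^h\le2^{k-1}$, and let $x=V/(h+1)$. Then $x=O(V/k)$.

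\emph{A small gain in CPU lowers the risk.} At most $h$ pieces are larger than $x$. Condition on any state of their machines, and write $\PP'$ for the conditional probability. The state has probability at least $\kappa^{-h}\ge2^{1-k}$, so $\pi'=\PP'(S<d)\le1/2$.

The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in the individual variables. Apply it to the indicator of $\{S<d\}$. Writing $f_j$ for the failure probability of machine $j$, we get
\[
\frac{\pi'}2\le\pi'(1-\pi')\le\sum_{j:\,a_j\le x}f_j(1-f_j)\,\PP'\big(d-a_j\le S-a_jX_j<d\big).
\]
The term of index $j$ is at most $\PP'(X_j=0,\ d-a_j\le S<d)$, and hence at most $\PP'(d-x\le S<d)$. There are at most $w$ terms. Averaging over the states gives
\begin{equation}\label{eq.gain}
\PP(S<d-x)\le\Big(1-\frac1{2w}\Big)\pi .
\end{equation}

\emph{A small loss of CPU raises the risk by a bounded factor.} Let $q=\lceil w/k\rceil$. Take any outcome with $S<(1+1/k)d$ and make its $q$ largest surviving pieces fail, or all of them if there are fewer. What remains is at most $(1-1/k)S<d$. The original outcome is at most $\kappa^q$ times as likely as the new one. Each new outcome arises from at most $\sum_{j\le q}\binom wj\le(ew/q)^q\le(ek)^q$ outcomes. Hence
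\begin{equation}\label{eq.loss}
\PP\big(S<(1+1/k)d\big)\le(e\kappa k)^q\,\pi .
\end{equation}

\emph{The repair.} Let $y=x+V/k$. Add $t=\lceil c\,w\ln k/k\rceil$ pieces of size $2\kappa y/t$, where $c$ is a large constant depending on $\kappa$. Their total size is $O(V/k)$. Since $w/k\ge1/\log_2\kappa$, we have $t=O(w\log k/k)$, $q=O(w/k)$ and $\ln(2w)\le\ln(2k)+w/k=O(w\log k/k)$. So we can choose $c$ such that each new piece has size at most $V/(2w)$ and
\[
t\ge8\kappa\big(q\ln(e\kappa k)+\ln(2w)\big).
\]
Let $Y$ be the surviving CPU of the new pieces. At least $t/\kappa$ of them survive on average, and $Y<y$ means that fewer than $t/(2\kappa)$ do. Chernoff's bound gives
\[
\PP(Y<y)\le e^{-t/(8\kappa)}\le\frac{(e\kappa k)^{-q}}{2w}.
\]

The service now receives $S/(1+1/k)+Y\ge S-V/k+Y$. If $Y\ge y$, it can fail only when $S<d-x$. In any case, it can fail only when $S<(1+1/k)d$. Since $S$ and $Y$ are independent, \eqref{eq.gain} and~\eqref{eq.loss} bound its failure probability by
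\[
\Big(1-\frac1{2w}\Big)\pi+\PP(Y<y)\,(e\kappa k)^q\,\pi\le\pi. \qedhere
\]
\end{proof}

Call the modes \emph{$\kappa$-comparable} if their failure probabilities lie in $[1/\kappa,1-1/\kappa]$ and any two modes differ by a factor at most $\kappa$ in capacity, in memory and in energy.

\begin{theorem}\label{th.upper}
For all integers $T\ge1$ and $\kappa\ge2$ there is $C>0$ such that the following holds for every fixed integer $k\ge2$. \Modes{} with $T$ $\kappa$-comparable modes, arbitrary footprints and all risks at most $2^{-k}$ has a polynomial algorithm of asymptotic ratio $1+C\log k/k$.
\end{theorem}

\begin{proof}
Run Theorem~\ref{th.core}(b) with $\eps=1/k$ for all vectors $(N_t)$ of sum at most $m$, and keep the cheapest output. It has energy $E'\le(1+1/k)\OPT+Tg\max_tE_t$. Let $N'$ be its number of machines. Divide all pieces by $1+1/k$, so that the true capacities are respected, and apply Lemma~\ref{lem.repair} to each service. Give its new pieces the mode of the machine that hosts its largest piece. Each new piece fits on an empty machine of that mode.

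The new pieces use a fraction $O(1/k)$ of the CPU and a fraction $O(\log k/k)$ of the memory used by the old ones. By comparability, their total volume is $O(N'\log k/k)$. A service has at most $N'$ old pieces, and so $O(N'\log k/k)$ new ones. Lemma~\ref{lem.ff}, applied in each mode, packs them on $O(N'\log k/k)$ new machines. These consume $O(E'\log k/k)$.
\end{proof}

\subsection{Comparison}

A single mode is $\kappa$-comparable for some $\kappa$ that depends only on $f$. The two bounds therefore meet.

\begin{corollary}
Fix a rational $f\in(0,1)$ and assume $\mathrm{P}\ne\mathrm{NP}$. For $k\ge2$, consider \Mach{} with failure probability $f$ and all risks at most $2^{-k}$. The infimum of the asymptotic ratios of polynomial algorithms is $1+\Theta(\log k/k)$, where the constants depend only on $f$.
\end{corollary}

In terms of the largest allowed risk $r$, the excess over $1$ is of order $\log\log(1/r)/\log(1/r)$ as $r\to0$. Stricter contracts thus make the problem easier to approximate, although no fixed risk level gives a scheme. By Corollary~\ref{cor.equal}, the hardness needs many distinct footprints. By Theorem~\ref{th.dvfs}, it disappears for $f\le1/2$ when capacities can be scaled. It was observed in~\cite{BDR} that equal loads have better guarantees for energy than for replication. With many services and memory, the advantage of DVFS over fixed capacities becomes a difference in complexity.

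\section{Conclusion and Open Problems}

For any number of splittable services under exact SLAs and memory limits, we have obtained asymptotic schemes in two settings: identical machines under DVFS with $f\le1/2$, and a constant number of modes and footprints. For identical machines of fixed capacity and arbitrary footprints, we have determined the best asymptotic ratio up to the constant in its excess over $1$, assuming $\mathrm{P}\ne\mathrm{NP}$.

The algorithms are not practical. The degree of the running time and the additive constant grow very fast with $1/\eps$ or $k$. It is open whether the degree can be made independent of $\eps$, and whether the time can be made polynomial in $\log m$ with a compact output, as sought in~\cite{BER}. We have not treated integer piece sizes, or platforms with an unbounded number of modes. Finally, the constant in front of $\log k/k$ remains unknown.

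\end{document}
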